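# Approximate controllability of plasticity with inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reachable states of three-dimensional elastoplasticity with inertia, linear kinematic hardening and the von Mises flow rule. A smooth volume force acting in an arbitrary open subset of the body can steer every initial state arbitrarily close to every uncontrolled trajectory, and in particular to every residual state. Displacement, velocity and plastic strain are controlled simultaneously in the energy norm. Any time larger than twice the travel time of a plastic shear wave from the control region to the farthest point is sufficient, independently of the data and the accuracy. No geometric control condition is needed. The same holds for surface forces on an arbitrary open part of the Neumann boundary.

## 1 Introduction

Our subject is the control system

$$
\left\{\;
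\begin{aligned}
&\rho\ddot u-\operatorname{div}\mathbb C(\nabla^su-z)=f_0+g,\\
&\dot z\in\partial I_K\big(\mathbb C\nabla^su-(\mathbb C+\mathbb B)z\big),\\
&(u,\dot u,z)(0)=(u_0,v_0,z_0),\\
&g\in C_c^\infty(\omega\times(0,T)).
\end{aligned}\right.\tag{1.1}
$$

The unknowns are the displacement $u$ and the plastic strain $z$ of a body $\Omega\subset\mathbb R^3$ of density $\rho$. The tensors $\mathbb C$ and $\mathbb B$ describe isotropic elasticity and linear kinematic hardening, and $K$ is the von Mises set. The load $f_0$ is given. The control $g$ acts in a nonempty open set $\omega\subset\Omega$, which may be arbitrarily small.

Walther [19] analyzes optimal control problems for these equations. He proves existence of optimal forces, approximates them by regularization, and derives optimality conditions for a smoothed problem. Behind every such tracking problem lies another question: which displacements and plastic strains can be produced at all, and in what time? The control does not enter the flow rule, and a wave strong enough to cause yielding far from $\omega$ will in general also deform the material on its way. Moreover, the nonlinearity is nonsmooth, irreversible and of highest order.

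Let $c$ be the speed of shear waves during plastic flow, and put

$$
T_\omega:=\frac1c\,\sup_{x\in\Omega}\operatorname{dist}_\Omega(x,\omega).
$$

Our main result is Theorem 5.2:

> For every $T>2T_\omega$, every admissible initial state of (1.1) can be steered, at time $T$, arbitrarily close to every uncontrolled solution.

In particular, every residual state compatible with equilibrium and the yield condition can be produced in this time, to any accuracy. The time is optimal up to a factor depending only on the material (Proposition 5.3).

We now compare this with earlier work. The literature on controlling elastoplastic continua concentrates on optimal control, see [18, 16, 19]. Controllability in the presence of hysteresis has been studied for semilinear parabolic equations [2, 9] and finite-dimensional systems [3]. Loads that stabilize networks of elastoplastic springs are designed in [11]. In [8] an inelastic strain is steered by controls that enter its evolution law at each material point. For linear waves, approximate controllability from any open set in twice the travel time follows from unique continuation, see [15]. The global results for semilinear waves in [14] use a geometric control condition and a nonlinearity of lower order. We know of no earlier controllability theorem for a dynamic elastoplastic continuum.

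The proof rests on the following observation. Wherever the strain rate is very large and its direction changes little, the material responds like a *linear* medium with the plastic tangent modulus. In such a zone, Holmgren's theorem allows a force to be traded for another one with smaller support. We construct an explicit shear wave that creates this zone in a ball of radius $r$ and removes it again. The resulting error is $O(r^{3/2})$, however large the forces are. Passing a force along a chain of $O(1/r)$ balls to $\omega$ therefore costs only $O(r^{1/2})$.

Several known ideas are involved. A large auxiliary motion that starts and ends at rest is the principle of Coron's return method [7], and suppressing a nonlinearity by a superposed signal is called dither [20]. Agrachev and Sarychev [1] also simulate a large class of controls by a smaller one. The chain of balls imitates pole pushing in Runge's theorem. Solutions that grow inside a sphere and decay outside are used for inverse problems in [13]. The new ingredients are the wave of Proposition 4.2, whose direction is controlled independently of its amplitude, and the resulting transport of forces through the nonlinear medium.

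The result is qualitative. The controls, and the intermediate strains on a set of small measure, become very large as the accuracy increases. The proof uses hardening and isotropy. It does not cover two dimensions, where the errors along a chain do not tend to zero.

Section 2 fixes the assumptions. Section 3 provides a stability estimate and treats forces acting on the whole body. Section 4 contains the wave constructions, and Section 5 the controllability theorem. Section 6 applies it to residual states, tracking problems and surface forces.

## 2 Notation and Standing Assumptions

**Notation.** The space of symmetric trace-free matrices is $\mathbb R^{3\times3}_D$, and $\xi^D$ is the deviator of $\xi$. We use the Frobenius product and norm, and write $x\odot y$ for the symmetrized tensor product. Further, $\nabla^Du:=(\nabla^su)^D$ and $B_r:=B(0,r)$. We put

$$
V:=H^1_D(\Omega;\mathbb R^3),\qquad H:=L^2(\Omega;\mathbb R^3),\qquad Q:=L^2(\Omega;\mathbb R^{3\times3}_D).
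$$

On $\Omega$, the operator $-\operatorname{div}$ is the adjoint of $\nabla^s:V\to L^2$, so it takes values in $V^*$ and includes the Neumann condition. Forces are $\mathbb R^3$-valued.

**Domain.** The set $\Omega\subset\mathbb R^3$ is a bounded connected Lipschitz domain with boundary $\Gamma$. Functions in $V$ vanish on a closed set $\Gamma_D\subset\Gamma$ of positive surface measure, and $\Gamma_N:=\Gamma\setminus\Gamma_D$.

**Coefficients.** With positive constants $\rho,\mu,\kappa,b,\gamma_0$, we assume

$$
\mathbb C\xi=2\mu\xi^D+\kappa\operatorname{tr}(\xi)I,\qquad \mathbb B\xi=b\xi,\qquad K=\{\xi:|\xi^D|\le\gamma_0\}.
$$

We abbreviate

$$
\mu_p:=\frac{\mu b}{2\mu+b},\qquad a:=\frac{2\mu+b}{4\mu^2},\qquad \gamma:=\frac{2\mu\gamma_0}{2\mu+b},\qquad c:=\sqrt{\mu_p/\rho},
$$

and $\mathbb D\xi:=2\mu_p\xi^D+\kappa\operatorname{tr}(\xi)I$.

**Initial data.** Plastic strains are trace-free. The flow rule preserves this property.

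**Control region.** The set $\omega\subset\Omega$ is open and nonempty. The distance $\operatorname{dist}_\Omega$ is the infimum of the lengths of curves in $\Omega$. It is bounded because $\Omega$ is Lipschitz, so $T_\omega<\infty$.

## 3 State Equation

### 3.1 Transformation and Existence of a Solution

We use a variant of the change of variables in [10, 19]. Define $s\in Q$ by

$$
z=\frac{2\mu}{2\mu+b}\,(\nabla^Du-as).
$$

Then the stress equals $\mathbb D\nabla^su+s$, and the state equation with load $f$ becomes

$$
\rho\ddot u-\operatorname{div}(\mathbb D\nabla^su+s)=f,\qquad \nabla^D\dot u-a\dot s\in\partial I_\gamma(s).\tag{3.1}
$$

Here $I_\gamma$ is the indicator function of $\{s\in Q:|s|\le\gamma\text{ a.e.}\}$. Thus $\pi\in\partial I_\gamma(s)$ means that $|s|\le\gamma$ and $s:\pi=\gamma|\pi|$ almost everywhere.

The state $w=(u,v,s)$, with $v=\dot u$, belongs to $\mathcal H:=V\times H\times Q$. We set

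$$
\|w\|^2:=(\mathbb D\nabla^su,\nabla^su)_{L^2}+\rho\|v\|_H^2+a\|s\|_Q^2,\qquad \mathcal K:=\{w\in\mathcal H:|s|\le\gamma\text{ a.e.}\}.
$$

By Korn's inequality, this norm is equivalent to the norm of $(u,\dot u,z)$ in $H^1\times L^2\times L^2$. System (3.1) reads $\dot w+\mathcal Aw\ni(0,f/\rho,0)$, where

$$
\mathcal Aw:=\Big(-v,\ -\rho^{-1}\operatorname{div}(\mathbb D\nabla^su+s),\ a^{-1}\big(\partial I_\gamma(s)-\nabla^Dv\big)\Big).
$$

The domain $D(\mathcal A)$ consists of all $w\in\mathcal K$ with $v\in V$ and $\operatorname{div}(\mathbb D\nabla^su+s)\in H$. By a *solution* we mean a weak solution in the sense of [4], that is, a uniform limit of strong solutions whose loads converge in $L^1(0,T;H)$.

**Proposition 3.1 (Well-posedness, cf. [10, 19]).** *For $w_0\in\mathcal K$ and $f\in L^1(0,T;H)$ there is a unique solution $w\in C([0,T];\mathcal K)$ with $w(0)=w_0$. Any two solutions satisfy*

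$$
\|w_1(t)-w_2(t)\|\le\|w_1(0)-w_2(0)\|+\rho^{-1/2}\|f_1-f_2\|_{L^1(0,t;H)}.\tag{3.2}
$$

*If $w_0\in D(\mathcal A)$ and $f\in W^{1,1}(0,T;H)$, then $w$ is Lipschitz continuous and satisfies (3.1) almost everywhere.*

*Proof.* The linear terms of $\mathcal A$ are skew-symmetric, so $\mathcal A$ is monotone. Let $\Pi_\gamma$ be the pointwise projection onto $\{|s|\le\gamma\}$. The inclusion $w+\mathcal Aw\ni h$ reduces to

$$
\rho v-\operatorname{div}\big(\mathbb D\nabla^s(h_1+v)+\Pi_\gamma(h_3+a^{-1}\nabla^Dv)\big)=\rho h_2.
$$

This equation is strongly monotone and Lipschitz continuous on $V$. Hence $\mathcal A$ is maximal monotone. Since $V$ is dense in $H$ and $H$ is dense in $V^*$, the closure of $D(\mathcal A)$ is $\mathcal K$. The assertions are now the standard results for maximal monotone evolutions [4, Lemme 3.1, Théorème 3.4, Proposition 3.3]. ∎

### 3.2 A Stability Estimate

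We measure violations of the flow rule by a duality gap, in the spirit of [5]. It is essential that the constant below does not depend on the size of the functions being compared.

**Lemma 3.2 (Approximate solutions).** *Let $\tilde w=(\tilde u,\dot{\tilde u},\tilde s):[t_0,t_1]\to\mathcal K$ be Lipschitz continuous with*

$$
\rho\ddot{\tilde u}-\operatorname{div}(\mathbb D\nabla^s\tilde u+\tilde s)=f+\ell,\qquad \nabla^D\dot{\tilde u}-a\dot{\tilde s}=\pi+\beta,
$$

*where $f\in L^1(H)$, $\ell\in W^{1,1}(V^*)$ and $\pi,\beta\in L^1(Q)$. Put*

$$
\mathcal G:=\int_{t_0}^{t_1}\!\!\int_\Omega\big(\gamma|\pi|-\tilde s:\pi\big)\,dx\,dt.
$$

*Then every solution $w$ with load $f$ satisfies*

$$
\max_{[t_0,t_1]}\|w-\tilde w\|\le C\Big(\|w(t_0)-\tilde w(t_0)\|+\|\ell\|_{L^\infty(V^*)}+\|\dot\ell\|_{L^1(V^*)}+\|\beta\|_{L^1(Q)}+\mathcal G^{1/2}\Big),
$$

*where $C$ depends only on $\Omega$, $\Gamma_D$ and the coefficients.*

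*Proof.* First let $w$ be Lipschitz continuous and put $\pi_0:=\nabla^D\dot u-a\dot s$. Testing the difference of the momentum equations with $\dot u-\dot{\tilde u}$ gives

$$
\frac12\frac d{dt}\|w-\tilde w\|^2=-\langle\ell,\dot u-\dot{\tilde u}\rangle-(s-\tilde s,\pi_0-\pi-\beta)_Q.
$$

Pointwise, $(s-\tilde s):\pi_0\ge0$ and $(s-\tilde s):\pi\le\gamma|\pi|-\tilde s:\pi$, and the last expression is nonnegative. Integrate in time, moving the time derivative onto $\ell$. For $m:=\max\|w-\tilde w\|$ this yields

$$
\tfrac12m^2\le\tfrac12\|w(t_0)-\tilde w(t_0)\|^2+Cm\big(\|\ell\|_{L^\infty(V^*)}+\|\dot\ell\|_{L^1(V^*)}+\|\beta\|_{L^1(Q)}\big)+\mathcal G,
$$

which implies the claim.

In general, approximate $w(t_0)$ by elements of $D(\mathcal A)$ and $f$ by $f_j\in W^{1,1}(H)$. This adds $Cm\|f-f_j\|_{L^1(H)}$ to the right-hand side, and (3.2) allows passage to the limit. ∎

### 3.3 Forces Acting on the Whole Body

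**Proposition 3.3 (Distributed control).** *Let $w^0,w^1\in\mathcal K$, $t_0<t_1$ and $\varepsilon>0$. There is $f\in L^1(t_0,t_1;H)$ such that the solution with $w(t_0)=w^0$ satisfies $\|w(t_1)-w^1\|<\varepsilon$.*

*Proof.* By density and (3.2) we may assume $v^0,v^1\in V$. Choose finitely many disjoint closed cubes $\Omega_i\subset\Omega$ and deviators $s_i$ with $|s_i|\le\gamma$ such that $|\Omega\setminus\bigcup\Omega_i|$ and $\|s^1-\sum s_i\mathbf 1_{\Omega_i}\|_Q$ are small. Fix a unit deviator $N$ and take $\varphi_1,\varphi_2\in C_c^\infty(\Omega)$ with

$$
\nabla^s\varphi_1=N,\qquad \nabla^s\varphi_2=a(s_i-\gamma N)\qquad\text{on }\Omega_i.
$$

For $\Lambda>0$, let $\hat u$ traverse the polygon in $V$ with vertices

$$
u^0,\qquad u^1-\varphi_2-\Lambda\varphi_1,\qquad u^1-\varphi_2,\qquad u^1,
$$

using a smooth monotone parametrization that rests at each vertex. Let $\hat s$ be the Lipschitz solution of the flow rule in (3.1) for $\hat u$, with $\hat s(t_0)=s^0$.

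Along the second edge, $\nabla^D\dot{\hat u}=\lambda(t)N$ on $\Omega_i$, where $\lambda\ge0$ and $\int\lambda=\Lambda$. Hence, pointwise,

$$
\frac a2\frac d{dt}|\hat s-\gamma N|^2\le\lambda(N:\hat s-\gamma)\le-\frac{\lambda}{2\gamma}|\hat s-\gamma N|^2.
$$

Along the third edge, the segment from $\gamma N$ to $s_i$ solves the flow rule on $\Omega_i$. The distance between two solutions of the flow rule does not increase. Therefore $|\hat s(t_1)-s_i|\le2\gamma e^{-\Lambda/(2a\gamma)}$ on $\Omega_i$. Since $|\hat s|\le\gamma$ elsewhere, $\hat s(t_1)$ can be made arbitrarily close to $s^1$.

To correct the velocities, put $\tilde u:=\hat u+\zeta_0v^0+\zeta_1v^1$. Here the $\zeta_j$ are smooth scalar functions with $\zeta_j(t_k)=0$, $\dot\zeta_j(t_k)=\delta_{jk}$ and $\|\dot\zeta_j\|_{L^1}$ small. The corresponding solution $\tilde s$ of the flow rule obeys

$$
a\|\tilde s-\hat s\|_{L^\infty(Q)}\le\|\nabla^D(\dot{\tilde u}-\dot{\hat u})\|_{L^1(Q)}.
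$$

Thus $\tilde w$ starts at $w^0$ and ends arbitrarily close to $w^1$. Its load lies in $W^{1,1}(V^*)$. Approximate this load in $W^{1,1}(V^*)$ by $f\in W^{1,1}(H)$ and apply Lemma 3.2 with $\beta=0$ and $\mathcal G=0$. ∎

## 4 Transport of Forces

This section concerns only the linear operator

$$
\mathcal L\phi:=\rho\ddot\phi-\operatorname{div}\mathbb D\nabla^s\phi
$$

on $\mathbb R^3\times\mathbb R$. A change of the time unit alters $\rho$ and leaves the flow rule invariant, so we may assume $c=1$. Then

$$
\rho^{-1}\mathcal L=\partial_t^2-\Delta-(c_P^2-1)\nabla\operatorname{div},\qquad c_P^2=\frac{\kappa+4\mu_p/3}{\rho}>1.
$$

For an open set $O\subset\mathbb R^3$, let $\mathcal F(O,\tau)$ be the space of all $\phi\in C^\infty(\mathbb R;H^1(\mathbb R^3;\mathbb R^3))$ with compact support in $O\times(-\tau,\tau)$. Residual forces will have compact support and are measured by

$$
\|\ell\|_*:=\int_{\mathbb R}\|\dot\ell(t)\|_{H^{-1}(\mathbb R^3)}\,dt.
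$$

This norm also bounds $\sup_t\|\ell(t)\|_{H^{-1}}$. For $\eta\in(0,\frac18)$ and $\tau\ge2$ we put $R:=1-\eta$ and

$$
\mathcal M:=\big\{(x,t):\ \max\{|x|,\eta\}+(|t|-\tau)_+<R\big\}.\tag{4.1}
$$

This set is open and convex, and $B_R\times[-\tau,\tau]\subset\mathcal M\subset B_R\times(-\tau-1,\tau+1)$. Constants $C_\eta$ depend only on $\eta$.

### 4.1 A Large Shear Wave

**Lemma 4.1 (Weighted means).** *Let $p$ be positive, continuous and log-concave on $[\sigma_0,\sigma_1]$, and let $\Theta$ be Lipschitz continuous with constant $\Lambda$. Then*

$$
m(t):=\int_{\sigma_0}^t\Theta p\,d\sigma\Big/\int_{\sigma_0}^tp\,d\sigma,\qquad m(\sigma_0):=\Theta(\sigma_0),
$$

*is Lipschitz continuous with constant $\Lambda$.*

*Proof.* Let $F(t):=\int_{\sigma_0}^tp$. By log-concavity, the quotient $F(t)/p(t)=\int_0^{t-\sigma_0}p(t-\sigma)/p(t)\,d\sigma$ is nondecreasing. Consequently,

$$
\int_{\sigma_0}^t(t-\sigma)p(\sigma)\,d\sigma=\int_{\sigma_0}^t\frac Fp\,p\,d\sigma\le\frac{F(t)^2}{p(t)}.
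$$

Since $m'(t)=p(t)F(t)^{-2}\int_{\sigma_0}^t(\Theta(t)-\Theta(\sigma))p(\sigma)\,d\sigma$, we obtain $|m'|\le\Lambda$. ∎

The wave in the next proposition is driven from $B_{2\eta}$. Its strain rate is very large on $\mathcal M$ and very small outside $B_R$. Apart from one simultaneous reversal at $t=0$, its direction has bounded variation in time.

**Proposition 4.2 (The shear wave).** *There are sequences*

$$
W_k\in\mathcal F(B_1,\tau+1),\qquad g_k\in C_c^\infty\big(B_{2\eta}\times(-\tau-1,\tau+1)\big),
$$

*and measurable functions $\alpha_k\ge0$ and unit deviator fields $n_k$ on $B_R\times\mathbb R$, such that:*

1. *$\|\mathcal LW_k-g_k\|_*\to0$.*
2. *$\nabla^D\dot W_k+\operatorname{sgn}(t)\,\alpha_kn_k\mathbf 1_{B_R}\to0$ in $L^1(\mathbb R^3\times\mathbb R)$.*
3. *$\alpha_k\to\infty$ in measure on $\mathcal M$.*
4. *For almost every $x$, the function $n_k(x,\cdot)$ is Lipschitz continuous with constant $C_\eta$, and $\dot n_k=0$ whenever $\operatorname{dist}(t,\{-\tau,0,\tau\})>1$.*

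*Proof.* **Step 1: Legendre polynomials.** We recall classical facts from [17]. The Legendre polynomial $P_k$ satisfies $((X^2-1)P_k')'=k(k+1)P_k$. Laplace's formula

$$
P_k(X)=\frac1\pi\int_0^\pi\big(X+\sqrt{X^2-1}\cos\vartheta\big)^k\,d\vartheta
$$

shows that, for $X>1$,

$$
P_k(X)\le\big(X+\sqrt{X^2-1}\big)^k,\qquad P_k(X)^{1/k}\to X+\sqrt{X^2-1}.\tag{4.2}
$$

The $k$ zeros $x_j$ of $P_k$ lie in $(-1,1)$. Hence $D_k:=P_k'/P_k=\sum_j(X-x_j)^{-1}$ satisfies

$$
\frac k{X+1}\le D_k(X)\le\frac k{X-1},\qquad |D_k'(X)|\le\frac k{(X-1)^2}\qquad(X>1).\tag{4.3}
$$

Finally, Darboux's formula [17, Theorem 8.21.8], applied to $P_k'=\frac{k+1}2P^{(1,1)}_{k-1}$, gives

$$
\sin\vartheta\,P_k'(\cos\vartheta)=\sqrt{\frac{2k}{\pi\sin\vartheta}}\,\cos\Big(\big(k+\tfrac12\big)\vartheta-\tfrac{3\pi}4\Big)+O(k^{-1/2})\tag{4.4}
$$

locally uniformly on $(0,\pi)$.

**Step 2: The angular part.** Write $r=|x|$ and $\hat x=x/r$. The field

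$$
h_k(x):=x\times\nabla\big(r^kP_k(\hat x_3)\big)=r^kY_k(\hat x),\qquad Y_k(\hat x)=P_k'(\hat x_3)\,\hat x\times e_3,
$$

is a harmonic polynomial, homogeneous of degree $k$, with $\operatorname{div}h_k=0$ and $x\cdot h_k=0$. Define the deviators

$$
N_k:=\hat x\odot Y_k,\qquad Z_k:=(\nabla^sh_k)(\hat x)-(k-1)N_k.
$$

Euler's relation and $x\cdot h_k=0$ give $(\nabla^sh_k)x=\frac{k-1}2h_k$. Therefore $Z_k\hat x=0$, and so $Z_k:N_k=0$. By Markov's inequality, $Y_k$, $N_k$ and $Z_k$ are bounded by $Ck^4$. By (4.4), $|N_k|=|Y_k|/\sqrt2$ tends to infinity in measure on the sphere.

For a scalar function $S(r,t)$, the field $W=r^{-1}SY_k=r^{-k-1}Sh_k$ is divergence-free. Direct differentiation gives

$$
\mathcal LW=\frac\rho r\Big(S_{tt}-S_{rr}+\frac{k(k+1)}{r^2}S\Big)Y_k,\qquad
\nabla^DW=\frac1{r^2}\big(SZ_k-(2S-rS_r)N_k\big).\tag{4.5}
$$

**Step 3: The radial part.** For $\eta\le r\le1$ put

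$$
X(r,t):=\frac{1+r^2-t^2}{2r},\qquad X_1:=\frac12\Big(R+\frac1R\Big)>1.
$$

Then $X\le1/\eta$, and $X>1$ exactly when $|t|<1-r$. Moreover,

$$
rX_r=r-X,\qquad X_r^2-X_t^2=\frac{X^2-1}{r^2},\qquad X_{rr}-X_{tt}=\frac{2X}{r^2}.
$$

Thus $P_k(X)$ is annihilated by $\partial_t^2-\partial_r^2+k(k+1)r^{-2}$. It is the classical Riemann function of this operator, cf. [6].

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,\frac{1+X_1}2]$ and $\chi=1$ on $[X_1,\infty)$. With $\lambda_k:=R^ke^{-\sqrt k}$ and $\bar r:=\max\{r,\eta\}$, define

$$
E_k:=\lambda_k\chi(X)P_k(X),\qquad S_k(r,t):=\int_{\mathbb R}E_k(r,\sigma)\,(\tau-|t-\sigma|)_+\,d\sigma,
$$

$$
W_k(x,t):=\frac{S_k(\bar r,t)}{\bar r}\,Y_k(\hat x).
$$

The function $E_k$ is smooth and even in time. It vanishes near $r=1$ and for $|t|\ge1-\eta$. Since $Y_k(\hat x)\in H^1(B_1)$, extension by zero gives $W_k\in\mathcal F(B_1,\tau+1)$.

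Call a quantity *negligible* if it is uniformly bounded by $Ck^qe^{-\sqrt k}$, with $C$ and $q$ independent of $k$. We have $X_1+\sqrt{X_1^2-1}=1/R$. By (4.2) and (4.3), both $\lambda_kP_k$ and $\lambda_kP_k'$ are therefore negligible on $[\frac{1+X_1}2,X_1]$.

Every term of $(\partial_t^2-\partial_r^2+k(k+1)r^{-2})E_k$ contains a derivative of $\chi$, so this expression is negligible. By (4.5), $\mathcal LW_k$ and its time derivative are negligible on $\{r>\eta\}$. The remaining part of $\mathcal LW_k$ belongs to $C^\infty(\mathbb R;H^{-1})$ and has spatial support in $\overline{B_\eta}$. A sufficiently fine spatial mollification of this part defines $g_k$ and proves (1).

**Step 4: The direction.** Since $W_k$ is even in time, we define $\alpha_k$ and $n_k$ for $t<0$ and extend them evenly. With $\psi:=\mathbf 1_{(-\tau,0)}-\mathbf 1_{(0,\tau)}$, formula (4.5) gives, for $r>\eta$,

$$
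r^2\nabla^D\dot W_k=\int_{\mathbb R}\psi(t-\sigma)\Big[E_kZ_k-(2E_k-r\partial_rE_k)N_k\Big](r,\sigma)\,d\sigma.\tag{4.6}
$$

The contribution of $\{\sigma:X(r,\sigma)\le X_1\}$ is negligible. For $r\ge R$ this is the whole integral.

Fix $r\in[\eta,R)$. Then $\{\sigma:X(r,\sigma)>X_1\}=(-\varrho,\varrho)$, where $\varrho=\varrho(r)\in(0,1)$ does not depend on $k$. On this interval $E_k=p$ and $2E_k-r\partial_rE_k=\Theta p$, with

$$
p(\sigma):=\lambda_kP_k(X(r,\sigma)),\qquad \Theta(\sigma):=2+(X-r)D_k(X).
$$

Both functions are even. The function $p$ is log-concave, because it is a positive multiple of the product of the positive concave functions $X(r,\cdot)-x_j$. From (4.3), $X_1\le X\le1/\eta$ and $|X_\sigma|\le1/\eta$, we obtain

$$
\Theta\ge2+k\,\frac{X_1-1}{X_1+1},\qquad |\Theta'|\le C_\eta k.\tag{4.7}
$$

Introduce the intervals

$$
I(t):=\begin{cases}\big(-\varrho,\ \min\{t+\tau,\varrho\}\big),&t\le-1,\\ \big(0,\ \min\{|t|,\varrho\}\big),&-1<t<0.\end{cases}
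$$

Let $F$ be even and supported in $[-\varrho,\varrho]$. Since $\tau\ge2$, the integral $\int\psi(t-\sigma)F(\sigma)\,d\sigma$ equals $\int_{I(t)}F$ in the first case and $2\int_{I(t)}F$ in the second. Accordingly, let $A_k(r,t)$ be $\int_{I(t)}p$ or $2\int_{I(t)}p$. Let $m_k(r,t)$ be the mean of $\Theta$ over $I(t)$ with weight $p$, and put $m_k:=\Theta(-\varrho)$ if $I(t)$ is empty. Then (4.6) becomes

$$
\nabla^D\dot W_k=r^{-2}A_k\,(Z_k-m_kN_k)+\text{negligible terms}.
$$

For $r<\eta$ we apply (4.5) with $S=rS_k(\eta,t)/\eta$. This gives

$$
\nabla^D\dot W_k=(r\eta)^{-1}A_k(\eta,t)\,(Z_k-N_k)+r^{-1}\cdot(\text{negligible terms}),
$$

and we put $m_k:=1$ there. Since $N_k\ne0$ almost everywhere, we may define on $B_R$

$$
n_k:=\frac{Z_k-m_kN_k}{|Z_k-m_kN_k|},\qquad \alpha_k:=\frac{A_k(\bar r,t)}{r\bar r}\,|Z_k-m_kN_k|.
$$

This proves (2).

For $r\ge\eta$, the function $m_k(r,\cdot)$ is continuous at $t=-1$, because the means of $\Theta$ over $(-\varrho,\varrho)$ and $(0,\varrho)$ agree. Lemma 4.1 and (4.7) give $|\dot m_k|\le C_\eta k$ and $m_k\ge k/C_\eta$. Also $\dot m_k=0$ unless $|t+\tau|\le1$ or $|t|\le1$. The orthogonality of $Z_k$ and $N_k$ now yields

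$$
|\dot n_k|\le\frac{|\dot m_k|\,|N_k|}{|Z_k-m_kN_k|}\le\frac{|\dot m_k|}{m_k}\le C_\eta.
$$

For $r<\eta$ we have $\dot n_k=0$. This proves (4).

**Step 5: The amplitude.** For $r\in[\eta,R)$,

$$
2r\big(X(r,R-r)-X_1\big)=(1-R^2)(1-r/R)>0,
$$

so $\varrho(r)>R-r$. If $(x,t)\in\mathcal M$ and $t<0$, it follows that the interval $I(t)$ belonging to $\bar r$ is nonempty. It does not depend on $k$, and on it $p\to\infty$ pointwise by (4.2). Fatou's lemma gives $A_k(\bar r,t)\to\infty$. Since $\alpha_k\ge A_k(\bar r,t)|N_k|$, assertion (3) follows. ∎

### 4.2 Moving the Support of a Force

**Lemma 4.3 (Linear approximation).** *Let $\mathcal M_0:=\mathcal M\cap\{|x|<2\eta\}$. For $g\in C_c^\infty(\mathcal M)$ and $\delta>0$ there are $U\in C_c^\infty(\mathcal M)$ and $\hat g\in C_c^\infty(\mathcal M_0)$ with $\|\mathcal LU+g-\hat g\|_{C^1}<\delta$.*

*Proof.* By the Hahn–Banach theorem it suffices to show that a distribution $\Psi$ on $\mathcal M$ vanishes if $\mathcal L\Psi=0$ and $\Psi=0$ on $\mathcal M_0$. Each component of such a $\Psi$ is annihilated by

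$$
(\partial_t^2-\Delta)(\partial_t^2-c_P^2\Delta).
$$

We use the following form of Holmgren's theorem [12, Theorem 8.6.8]. Let $\mathcal M_0\subset\mathcal M$ be open convex sets, and consider a scalar equation with constant coefficients. If every characteristic hyperplane meeting $\mathcal M$ also meets $\mathcal M_0$, then every distributional solution on $\mathcal M$ that vanishes on $\mathcal M_0$ is zero.

Here the characteristic hyperplanes have the form $t=t_0+\nu\cdot x$ with $|\nu|\le1$. Suppose one contains $(x,t)\in\mathcal M\setminus\mathcal M_0$. It then contains a point $(\eta\hat x,t')$ with $|t'-t|\le|x|-\eta$. By (4.1), this point lies in $\mathcal M_0$. ∎

**Definition 4.4 (Direction fields).** A *direction field* is a Lipschitz continuous map $n:\mathbb R\to L^2(\mathbb R^3;\mathbb R^{3\times3}_D)$ with $|n|\le1$. For such a field and $\phi\in\mathcal F(O,\tau)$, we put

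$$
\operatorname{Var}(n):=\int_{\mathbb R}\|\dot n\|_{L^2}\,dt,\qquad
\operatorname{Def}(\phi,n):=\iint\Big(|\nabla^D\dot\phi|+\operatorname{sgn}(t)\,n:\nabla^D\dot\phi\Big)\,dx\,dt.
$$

The last integrand is nonnegative. Up to the factor $\gamma$, it is the gap of Lemma 3.2 for the strain rate $\nabla^D\dot\phi$ and the stress $-\gamma\operatorname{sgn}(t)n$.

**Lemma 4.5 (One step).** *Let $B(y_i,r)\subset O$, $i=1,\dots,M$, be disjoint balls, let $\tau\ge2r$, and put $G':=\bigcup_iB(y_i,(1-\eta)r)$. Let $\phi\in\mathcal F(O,\tau)$, a direction field $n$, a force $g\in C_c^\infty(G'\times(-\tau,\tau))$ and $\delta>0$ be given.*

*Then there are $\phi'\in\mathcal F(O,\tau+r)$, a direction field $n'$ that equals $n$ outside $G'$, and*

$$
g'\in C_c^\infty\Big(\bigcup\nolimits_iB(y_i,2\eta r)\times(-\tau-r,\tau+r)\Big)
$$

*such that*

$$
\begin{aligned}
\|(\mathcal L\phi'-g')-(\mathcal L\phi-g)\|_*&\le\delta,\\
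\operatorname{Def}(\phi',n')&\le\operatorname{Def}(\phi,n)+\delta,\\
\operatorname{Var}(n')&\le\operatorname{Var}(n)+C_\eta(Mr^3)^{1/2}.
\end{aligned}
$$

*Proof.* In the $i$th ball we use the variables $((x-y_i)/r,\,t/r)$ and replace $\tau$ by $\tau/r$ in (4.1). This produces a set $\mathcal M^i\supset B(y_i,(1-\eta)r)\times[-\tau,\tau]$.

Apply Lemma 4.3 in each ball and add the results. We obtain $U\in C_c^\infty(\bigcup\mathcal M^i)$ and a force $\hat g$, with the support required of $g'$, such that $\|\mathcal LU+g-\hat g\|_*\le\delta/2$. These functions are now fixed.

Let $W_k,g_k,\alpha_k,n_k$ denote the objects of Proposition 4.2, rescaled and placed in all $M$ balls. Put

$$
\phi':=\phi+U+W_k,\qquad g':=\hat g+g_k,\qquad n':=n_k\mathbf 1_{G'}+n\mathbf 1_{\mathbb R^3\setminus G'}.
$$

The first estimate holds for large $k$ by property (1). By (4), we have $|\dot n_k|\le C_\eta/r$, and $\dot n_k$ vanishes outside a set of times of measure at most $6r$. This proves the third estimate for every $k$.

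For the second estimate, note that $\zeta\mapsto|\zeta|-\nu:\zeta$ is Lipschitz continuous with constant $2$ if $|\nu|\le1$. The remainder in (2) therefore contributes $o(1)$ as $k\to\infty$. In particular, the contribution of $\mathbb R^3\setminus G'$ is at most $\operatorname{Def}(\phi,n)+o(1)$.

On $G'\times\mathbb R$ put $\xi:=\nabla^D(\dot\phi+\dot U)$ and $\nu:=-\operatorname{sgn}(t)n_k$. The function $\xi$ is integrable, independent of $k$, and zero outside $\bigcup\mathcal M^i$. Since $|\nu|=1$,

$$
|\xi+\alpha_k\nu|-\nu:(\xi+\alpha_k\nu)\le\min\Big\{2|\xi|,\ \frac{|\xi|^2}{2\alpha_k}\Big\}.
$$

By (3) and dominated convergence, the integral of the right-hand side tends to zero. ∎

The increase of $\operatorname{Var}$ is the only error in this lemma that cannot be made arbitrarily small. It does not depend on $\phi$, $g$, $\tau$ or $\delta$, which makes iteration possible.

**Proposition 4.6 (Transport to the control region).** *Let $\omega\subset O\subset\mathbb R^3$ be open and $f\in C_c^\infty(O\times(-\tau_0,\tau_0))$. Suppose that every point of the spatial support of $f$ can be joined to $\omega$ by a curve in $O$ of length less than $d_1$. Let $\tau_1>\tau_0+d_1$ and $\varepsilon>0$.*

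*Then there are $\phi\in\mathcal F(O,\tau_1)$, $g\in C_c^\infty(\omega\times(-\tau_1,\tau_1))$, an open set $G\subset O$ and a direction field $n$ vanishing outside $G$, such that*

$$
\|\mathcal L\phi+f-g\|_*+\operatorname{Def}(\phi,n)+\operatorname{Var}(n)+|G|<\varepsilon.\tag{4.8}
$$

*Proof.* Fix $\eta\in(0,\frac18)$ with $\tau_0+d_1/(1-3\eta)<\tau_1$. We apply Lemma 4.5 repeatedly, starting from $\phi=0$ and $n=0$. The set $G$ will be the union of all balls used.

**Step 1: Concentration on a small volume.** For $\theta\in(0,\frac12)$, take a scalar $\zeta\in C_c^\infty(B_{\theta/2})$ with integral one and extend it $\mathbb Z^3$-periodically. Put $f_h(x,t):=\zeta(x/h)f(x,t)$.

As $h\to0$, the functions $\dot f_h(t)$ are uniformly bounded, have support in a fixed compact set, and converge weakly in $L^2$ to $\dot f(t)$. They therefore converge in $H^{-1}$, and $\|f_h-f\|_*\to0$.

Put $r_0:=\theta h$. Let $y_1,\dots,y_M$ be the points of $h\mathbb Z^3$ for which $B(y_i,r_0/2)$ meets the spatial support of $f$. These balls contain the spatial support of $f_h$. For small $h$ we have $Mr_0^3\le C\theta^3$, with $C$ depending only on $f$. Choose first $\theta$ and then $h$ so small that

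$$
2C_\eta(Mr_0^3)^{1/2}+M|B_{r_0}|<\frac\varepsilon4,\qquad \|f_h-f\|_*<\frac\varepsilon4,\tag{4.9}
$$

$$
2r_0\le\tau_0,\qquad \tau_0+3r_0+\frac{d_1}{1-3\eta}<\tau_1.\tag{4.10}
$$

For small $h$, the disjoint balls $B(y_i,r_0)$ also lie in $O$, and each $y_i$ can be joined to $\omega$ in $O$ by a curve of length less than $d_1$. From now on $M$ is fixed. The iteration starts with $g=f_h$ and $\tau=\tau_0$.

**Step 2: Shrinking the balls.** Apply Lemma 4.5 with centers $y_i$ and radii $r_j=2^{-j}r_0$, for $j=0,\dots,J$. Its support hypothesis holds each time because $2\eta r_j\le(1-\eta)r_{j+1}$. Whatever the value of $J$, these steps increase $\tau$ by at most $2r_0$ and $\operatorname{Var}(n)$ by at most $2C_\eta(Mr_0^3)^{1/2}$. With $r:=r_J$, the force now has spatial support in $\bigcup B(y_i,2\eta r)$.

**Step 3: Moving the balls.** Join each $y_i$ to $\omega$ by a polygonal curve in $O$ of length less than $d_1$. These curves can be made pairwise disjoint. Indeed, choose their vertices one after another. A new edge meets an earlier curve or another starting point only if its new endpoint lies in a finite union of planes, and an arbitrarily small perturbation avoids this.

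Parametrize the curves by arc length as $y_i(\cdot)$, and extend them constantly beyond their endpoints. For large $J$, the $r$-neighborhoods of the curves are disjoint and contained in $O$, and $B(y_i(d_1),r)\subset\omega$.

Now apply Lemma 4.5 with radius $r$ and centers

$$
y_i\big(j(1-3\eta)r\big),\qquad j=1,\dots,J':=\Big\lceil\frac{d_1}{(1-3\eta)r}\Big\rceil.
$$

The support hypothesis holds because consecutive centers are at most $(1-3\eta)r$ apart. At the end, the force is supported in $\omega$. These steps increase $\tau$ by at most $d_1/(1-3\eta)+r$, so its final value is less than $\tau_1$ by (4.10). They increase $\operatorname{Var}(n)+|G|$ by at most

$$
J'\Big(C_\eta(Mr^3)^{1/2}+M|B_r|\Big)=O(r^{1/2}).
$$

Choose $J$ so large that this is less than $\varepsilon/4$. Finally, use $\delta=\varepsilon/(8(J+1+J'))$ in every application of the lemma. Together with (4.9), this gives (4.8). ∎

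## 5 Controllability

We return to the nonlinear system. For a fixed $w_0\in\mathcal K$, let $w[f]$ denote the solution with load $f$ and initial value $w_0$.

**Theorem 5.1 (Replacement of distributed forces).** *Let $T>2T_\omega$ and $f_0,f\in L^1(0,T;H)$, with $f=0$ outside the time interval $[T_\omega,T-T_\omega]$. Then*

$$
\inf_{g\in C_c^\infty(\omega\times(0,T))}\big\|w[f_0+g](T)-w[f_0+f](T)\big\|=0.
$$

*Proof.* Estimate (3.2) is uniform in $g$. By density we may therefore assume

$$
w_0\in D(\mathcal A),\qquad f_0\in W^{1,1}(0,T;H),\qquad f\in C_c^\infty\big(\Omega\times(T_\omega,T-T_\omega)\big).
$$

Then $w=(u,\dot u,s):=w[f_0+f]$ is Lipschitz continuous. It remains fixed throughout the proof.

Normalize $c=1$ and shift the time interval to $[-\tau_1,\tau_1]$, where $\tau_1=T/2$. The time support of $f$ lies in $(-\tau_0,\tau_0)$ for some $\tau_0<\tau_1-T_\omega$. Proposition 4.6 thus applies with $O=\Omega$ and any $d_1\in(T_\omega,\tau_1-\tau_0)$. For $\varepsilon>0$ it provides $\phi,g,G,n$ satisfying (4.8). Since $|G|<\varepsilon$ and $w$ is fixed,

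$$
\vartheta_\varepsilon:=\int_{-\tau_1}^{\tau_1}\Big(\|\dot s\|_{L^2(G)}+\|\nabla^D\dot u\|_{L^1(G)}\Big)dt\longrightarrow0\qquad(\varepsilon\to0).
$$

Define

$$
\tilde u:=u+\phi,\qquad \tilde s:=s\mathbf 1_{\Omega\setminus G}-\gamma\operatorname{sgn}(t)\,n,\qquad \tilde w:=(\tilde u,\dot{\tilde u},\tilde s).
$$

On each of the intervals $[-\tau_1,0]$ and $[0,\tau_1]$, with one-sided values at zero, $\tilde w$ is Lipschitz continuous and takes values in $\mathcal K$. Its jump at zero, and its distance from $w$ at $\pm\tau_1$, are at most $2\gamma(a|G|)^{1/2}$. We estimate the remaining errors in Lemma 3.2 on these two intervals.

*Momentum balance.* The load of $\tilde w$ is $f_0+g+\ell$, where

$$
\ell=(\mathcal L\phi+f-g)-\operatorname{div}(\tilde s-s).
$$

The first term has compact support in $\Omega$. A bounded extension operator $V\to H^1(\mathbb R^3)$ shows that its $V^*$-norm is controlled by its $H^{-1}(\mathbb R^3)$-norm, and likewise for its time derivative. The field $\tilde s-s$ is bounded by $2\gamma$ and vanishes outside $G$. Therefore

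$$
\|\ell\|_{L^\infty(V^*)}+\|\dot\ell\|_{L^1(V^*)}\le C\big(\varepsilon+|G|^{1/2}+\operatorname{Var}(n)+\vartheta_\varepsilon\big).
$$

*Flow rule.* Choose

$$
\beta:=-a\dot{\tilde s}\,\mathbf 1_G,\qquad \pi:=\nabla^D\dot u+\nabla^D\dot\phi-a\dot s\,\mathbf 1_{\Omega\setminus G}.
$$

Then $\|\beta\|_{L^1(Q)}\le a\gamma\operatorname{Var}(n)$. Outside $G$ we have $n=0$, and the flow rule for $w$ gives

$$
\gamma|\pi|-\tilde s:\pi\le2\gamma|\nabla^D\dot\phi|.
$$

On $G$ we have

$$
\gamma|\pi|-\tilde s:\pi\le2\gamma|\nabla^D\dot u|+\gamma\big(|\nabla^D\dot\phi|+\operatorname{sgn}(t)\,n:\nabla^D\dot\phi\big).
$$

Hence $\mathcal G\le2\gamma(\operatorname{Def}(\phi,n)+\vartheta_\varepsilon)$.

All these errors tend to zero with $\varepsilon$. Apply Lemma 3.2 to $w[f_0+g]$ and $\tilde w$, first on $[-\tau_1,0]$ and then on $[0,\tau_1]$. It follows that $\|w[f_0+g](\tau_1)-w(\tau_1)\|\to0$. ∎

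Combining this with Proposition 3.3 gives the main result.

**Theorem 5.2 (Approximate controllability to trajectories).** *Let $\omega\subset\Omega$ be any nonempty open set, and let $T>2T_\omega$, $w_0\in\mathcal K$ and $f_0\in L^1(0,T;H)$. Let $\hat w$ be any solution on $[T-T_\omega,T]$ with load $f_0$. Then for every $\varepsilon>0$ there is $g\in C_c^\infty(\omega\times(0,T))$ such that*

$$
\|w[f_0+g](T)-\hat w(T)\|<\varepsilon.
$$

*Proof.* By Proposition 3.3, some load on $[T_\omega,T-T_\omega]$ steers $w[f_0](T_\omega)$ to within $\varepsilon/2$ of $\hat w(T-T_\omega)$. Write this load as $f_0+f$ and extend $f$ by zero. Then $\|w[f_0+f](T)-\hat w(T)\|<\varepsilon/2$ by (3.2). Theorem 5.1 completes the proof. ∎

A waiting time proportional to $T_\omega$ cannot be avoided. Let $c_e:=\sqrt{(\kappa+4\mu/3)/\rho}$ be the speed of elastic pressure waves.

**Proposition 5.3 (Lower bound for the time).** *If $T<(c/c_e)T_\omega$, there is a stationary solution for $f_0=0$ that cannot be approximated at time $T$ from $w_0=0$ by controls in $C_c^\infty(\omega\times(0,T))$.*

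*Proof.* Let $w=w[g]$ and $\mathcal E:=\frac12(\mathbb D\nabla^su:\nabla^su+\rho|v|^2+a|s|^2)$. Since $2\mu_p+1/a=2\mu$, the Cauchy–Schwarz inequality gives, for $|\nu|\le1$ and $\xi=v\odot\nu$,

$$
|(\mathbb D\nabla^su+s):\xi|\le\big(\mathbb D\nabla^su:\nabla^su+a|s|^2\big)^{1/2}(\mathbb C\xi:\xi)^{1/2}\le c_e\mathcal E.
$$

Put $\zeta:=(\operatorname{dist}_\Omega(x,\omega)-c_et)_+$ and test the momentum equation with $\zeta v$. As $\zeta g=0$ and the dissipation is nonnegative,

$$
\frac d{dt}\int_\Omega\zeta\mathcal E\le\int_\Omega\Big(\dot\zeta\,\mathcal E-(\mathbb D\nabla^su+s):(v\odot\nabla\zeta)\Big)\le0.
$$

Thus $s(T)=0$ on the nonempty open set $\{\operatorname{dist}_\Omega(\cdot,\omega)>c_eT\}$. Now take a constant deviator $s_*$ with $|s_*|=\gamma$ and solve $\operatorname{div}(\mathbb D\nabla^su_*+s_*)=0$ for $u_*\in V$. The stationary solution $(u_*,0,s_*)$ cannot be approximated. ∎

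We do not determine the exact minimal time between $(c/c_e)T_\omega$ and $2T_\omega$.

## 6 Examples

**Residual states.** Let $f_0=0$. For every measurable deviator field $s_*$ with $|s_*|\le\gamma$, there is exactly one $u_*\in V$ with $\operatorname{div}(\mathbb D\nabla^su_*+s_*)=0$. The states $(u_*,0,s_*)$ are all the stationary solutions. In the original variables, they are the pairs $(u_*,z_*)$ with

$$
\operatorname{div}\mathbb C(\nabla^su_*-z_*)=0,\qquad \mathbb C\nabla^su_*-(\mathbb C+\mathbb B)z_*\in K\quad\text{a.e.}
$$

By Theorem 5.2, each of them can be approximated from every admissible initial state in any time $T>2T_\omega$. By (3.2), the accuracy persists for all later times with the control switched off. The choice $s_*=0$ removes vibrations, residual stress and plastic strain simultaneously.

**Tracking objective.** Let $2T_\omega<T_1<T$, $w_0\in\mathcal K$ and $w_d=(u_d,0,s_d)\in\mathcal H$. Let the control space be a normed space with

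$$
C_c^\infty(\omega\times(0,T))\subset\mathfrak X_c\subset L^1(0,T;L^2(\omega)).
$$

Consider the optimal value of a tracking problem of the type studied in [19],

$$
j(\alpha):=\inf_{g\in\mathfrak X_c}\ \frac12\int_{T_1}^T\|w[g](t)-w_d\|^2\,dt+\frac\alpha2\|g\|_{\mathfrak X_c}^2.
$$

**Corollary 6.1 (Attainable targets).** *We have $j(\alpha)\to0$ as $\alpha\searrow0$ if and only if $|s_d|\le\gamma$ almost everywhere and*

$$
(\mathbb D\nabla^su_d+s_d,\nabla^s\varphi)_{L^2}=0\qquad\text{for all }\varphi\in V\text{ vanishing on }\omega.
$$

*Proof.* If $j(\alpha)\to0$, some sequence of controlled solutions converges to $w_d$ in $L^2(T_1,T;\mathcal H)$. The yield condition passes to the limit. So does the momentum equation tested with $\varphi$, in the sense of distributions in time. This proves necessity.

Conversely, the second condition says that $-\operatorname{div}(\mathbb D\nabla^su_d+s_d)$ lies in the closure of $C_c^\infty(\omega)$ in $V^*$. Hence $w_d$ is a limit of stationary solutions $(\hat u,0,s_d)$ with loads $f_0\in C_c^\infty(\omega)$. Apply Theorem 5.2 to such a solution at time $T_1$, and (3.2) on $[T_1,T]$. Cutting off $f_0$ near $t=0$ and $t=T$ changes the solution arbitrarily little. We obtain controls in $\mathfrak X_c$ with arbitrarily small tracking term, and the claim follows by letting $\alpha\searrow0$ for each of them. ∎

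**Surface forces.** Let $\Sigma\subset\Gamma_N$ be nonempty and relatively open. We regard a traction $g\in C_c^\infty((0,T);L^2(\Sigma))$ as a load in $V^*$. Let $u_g(t)\in V$ solve $-\operatorname{div}\mathbb D\nabla^su_g=g$. The state equation for the load $f+g$ is then equivalent to

$$
\dot y+\mathcal Ay\ni\big(0,\ f/\rho-\ddot u_g,\ a^{-1}\nabla^D\dot u_g\big),\qquad y=w-(u_g,\dot u_g,0).
$$

This defines its solutions. Estimate (3.2) and Lemma 3.2 remain valid when the same traction is added to both equations being compared, since it cancels in their difference. Define $T_\Sigma$ like $T_\omega$, using curves that lie in $\Omega$ except for their endpoint on $\Sigma$.

**Corollary 6.2 (Control by surface forces).** *Theorem 5.2 holds with $T_\Sigma$ in place of $T_\omega$ and with controls $g\in C_c^\infty((0,T);L^2(\Sigma))$.*

*Proof.* Only the application of Proposition 4.6 in the proof of Theorem 5.1 has to be changed. Fix $d_1\in(T_\Sigma,\tau_1-\tau_0)$. By compactness, finitely many points $x_j\in\Sigma$ suffice to join every point of the spatial support of $f$ to one of them by a curve of length less than $d_1$. Choose balls $B^j$ around $x_j$ with $\overline{B^j}\cap\Gamma\subset\Sigma$. Apply Proposition 4.6 with

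$$
O:=\Omega\cup\bigcup\nolimits_jB^j,\qquad \omega:=\bigcup\nolimits_jB^j\setminus\overline\Omega.
$$

Restrict $\phi$, $n$ and $G$ to $\Omega$. Then $\phi(t)\in V$, and $\operatorname{Def}$, $\operatorname{Var}$ and $|G|$ do not increase. It remains to approximate

$$
F:=\rho\ddot\phi-\operatorname{div}\mathbb D\nabla^s\phi+f\in C_c^\infty\big((-\tau_1,\tau_1);V^*\big)
$$

by a traction.

Let $V_\Sigma:=\{\varphi\in V:\varphi|_\Sigma=0\}$. Fix a smooth cutoff $\zeta$ that equals one on $\bigcup B^j$ and satisfies $\operatorname{supp}\zeta\cap\Gamma\subset\Sigma$. For $\varphi\in V_\Sigma$, extend $\zeta\varphi\in H_0^1(\Omega)$ by zero, and add $1-\zeta$ times a bounded linear extension of $\varphi$. This gives an extension of $\varphi$ to $H^1(\mathbb R^3)$ that vanishes on $\omega$, with a bound independent of $\varepsilon$.

Testing the residual in (4.8) with these extensions shows that the restriction of $F$ to $V_\Sigma$ has norm at most $C\varepsilon$ in $W^{1,1}(V_\Sigma^*)$. Thus $F$ is within $C\varepsilon$, in $W^{1,1}(V^*)$, of its orthogonal projection onto the annihilator of $V_\Sigma$.

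Since $V_\Sigma$ is the kernel of the trace map $V\to L^2(\Sigma)$, its annihilator is the closure of $L^2(\Sigma)$ in $V^*$. Hence there is $g\in C_c^\infty((-\tau_1,\tau_1);L^2(\Sigma))$ with $\|F-g\|_{W^{1,1}(V^*)}\le C\varepsilon$. The rest of the proofs of Theorems 5.1 and 5.2 applies unchanged. ∎
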